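\documentclass[11pt,a4paper]{article}
\usepackage[a4paper,total={5.8in,9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}
\usepackage[ruled,linesnumbered,vlined]{algorithm2e}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\cc}{\textsc{Correlation Clustering}\xspace}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\newcommand{\cost}{\mathsf{cost}}
\newcommand{\lp}{\mathsf{lp}}
\newcommand{\cov}{\mathsf{cov}}
\newcommand{\ALG}{\mathit{ALG}}
\newcommand{\LP}{\mathit{LP}}
\newcommand{\ERR}{\mathit{ERR}}

\title{Correlation Clustering with Sherali-Adams:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \cc, every pair of $n$ vertices carries a sign, and we seek a partition
that minimizes the number of separated $+$pairs plus the number of joined
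$-$pairs. Cohen-Addad, Lee, and Newman~\cite{CLN22} were the first to beat the
approximation factor $2$, by rounding $O(1/\eps^2)$ rounds of the Sherali-Adams
hierarchy within a factor $1.994+\eps$. Their proof is a long case analysis,
and the later improvements need preclustering or an approximate solver for an
exponential-size linear program.

We give a short, self-contained proof of their theorem, for both the algorithm
and the integrality gap, with $1.994$ replaced by $7/4$. The main observation
is that the error of correlated rounding, when measured against the variances
of the rounded variables, is a small fraction of the LP value that the
algorithm removes. What remains is one elementary inequality for each of the
four sign patterns of a triangle.
\end{abstract}

\section{Introduction}

Clustering asks for a grouping of data that agrees with given judgments of
similarity, even though the judgments may contradict one another. Bansal, Blum,
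and Chawla~\cite{BBC04} formalized this task as \cc. The input is a complete
graph whose edges are marked $+$ (similar) or $-$ (dissimilar). A partition of
the vertices \emph{violates} a $+$edge if it separates its endpoints, and a
$-$edge if it keeps them together. The cost of a partition, to be minimized, is
the number of violated edges.

After the constant-factor algorithm of~\cite{BBC04}, roundings of the standard
metric LP achieved the ratios $4$~\cite{CGW05}, $2.5$~\cite{ACN08}, and
$2.06$~\cite{CMSY15}. That LP has integrality gap at least $2$~\cite{CGW05}.
Cohen-Addad, Lee, and Newman~\cite{CLN22} passed this barrier. They gave a
$(1.994+\eps)$-approximation in time $n^{O(1/\eps^2)}$, and proved the same
bound on the integrality gap of $O(1/\eps^2)$ rounds of Sherali-Adams. We give
a short proof of the following stronger statement.

\begin{theorem}\label{thm:main}
Let $r\ge3$ be an integer and $\alpha_r:=\frac74+\frac{13}{4\sqrt{r-2}}$.
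A deterministic algorithm finds, in time $n^{O(r)}$, a clustering whose cost is
at most $\alpha_r$ times the value of the $r$-round Sherali-Adams relaxation.
In particular, $r=2+\lceil 11/\eps^2\rceil$ gives a $(7/4+\eps)$-approximation
in time $n^{O(1/\eps^2)}$, and an integrality gap of at most $7/4+\eps$.
\end{theorem}

Already $\alpha_{180}<1.994$. As in~\cite{CLN22}, the algorithm grows a cluster
around a random pivot and selects $+$neighbors of the pivot by
\emph{correlated rounding}~\cite{BRS11,GS11,RT12}, and the analysis sums over
triangles~\cite{ACN08,CMSY15}. This plan meets two difficulties.

\begin{itemize}
\item Correlated rounding reproduces pairwise probabilities only up to an
additive error, while the LP value may be tiny. For this reason \cite{CLN22}
rounds short, medium, and long $+$edges by different rules, which multiplies
the cases, and \cite{CLLN23,CCL24} precluster the instance. We instead run the
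variance argument of Barak, Raghavendra, and Steurer~\cite{BRS11} without
bounding the variances by a constant. The error at a pivot $p$ is then
$O(1/\sqrt r)$ times a product of two sums (Lemma~\ref{lem:corr}). One sum is
at most the LP value of the edges at $p$, and the other is at most $n$ times
the probability that $p$ is removed. So the LP value removed pays for the error
(Lemma~\ref{lem:error}), and one rule serves all $+$edges.

\item Some $++-$ triangles cost twice their LP value, so other triangles must
help pay for them. In~\cite{CLN22} this is arranged by a counting argument
using Hall's theorem. Cao et al.~\cite{CCL24} observed that the positive
semidefiniteness of a covariance matrix serves the same purpose, and
Garc\'ia-Soriano and Schohn~\cite{GS26} turned this into an explicit weighted
sum of variances, with inequalities verified by computer. We use the plainest
form of their idea, the variance of the size of the cluster. Since our joining
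probabilities are linear in the LP values, each resulting inequality takes a
few lines by hand (Section~\ref{sec:triangles}).
\end{itemize}

The contribution of this paper is the way the error is charged, together with
a rounding rule that keeps the triangle bounds short. The only outside result
that the proof uses is that linear programs can be solved in polynomial time.

\subsection{Further Related Work}

Better approximation ratios than $7/4$ are known. Cohen-Addad, Lee, Li, and
Newman~\cite{CLLN23} obtained $1.73+\eps$ by preclustering and then combining
two roundings through round-or-cut. Cao et al.~\cite{CCL24} introduced the
exponential-size cluster LP and obtained $1.485+\eps$. Computer-assisted
analyses have since reached $1.3865+\eps$~\cite{GS26} and, with an additional
semidefinite program, a ratio slightly below $4/3$~\cite{AK26}. Rounding the
cluster LP involves no sampling error, because that difficulty moves into
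solving the LP. This is done by preclustering and correlated rounding
in~\cite{CCL24}, and by localization and weak regularity in~\cite{GS26}.
Local search gives $1.847+\eps$~\cite{CLP24}, and its implementations also need
preclustering or localization. All these guarantees are stated against the
integral optimum or against other relaxations. We are not aware of an earlier
bound below $1.994$ stated for constantly many rounds of the plain
Sherali-Adams relaxation.

A different refinement of the correlated rounding error, one vertex at a time,
is combined with preclustering in~\cite{FLL26}. Frobenius-norm bounds of the
kind proved in Section~\ref{sec:corr} also appear in work on covariance
loss~\cite{JSS22,BSV23}.

\section{Preliminaries}

The input is a complete graph on $n$ vertices $V$, with its edges split into
$E^+$ and $E^-$. We write $uv$ for an unordered pair of distinct vertices, and
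$N_p:=\{v: pv\in E^+\}$ for the set of $+$neighbors of $p$.

\subsection{The Sherali-Adams Relaxation}

We use the same $r$-round relaxation as~\cite{CLN22}. For each $U\subseteq V$
with $|U|\le r$ and each partition $U_1,\dots,U_j$ of $U$, it has a variable
$y_{U_1|\cdots|U_j}$. The constraints say that the variables of $U$ form a
probability distribution on the partitions of $U$, its \emph{local
distribution}, and that restricting this random partition to any $W\subseteq U$
gives the local distribution of $W$. Thus $y_{uv}$ and $y_{uvw}$ are the
probabilities that the listed vertices lie in one part. Put $x_{uv}:=1-y_{uv}$.
The objective is to minimize
\[
\sum_{uv}\ell_{uv},\qquad\text{where}\quad
\ell_{uv}:=\begin{cases}x_{uv}&uv\in E^+,\\ y_{uv}&uv\in E^-.\end{cases}
\]
This linear program has size $n^{O(r)}$, and every clustering gives a feasible
solution whose value is its cost. A feasible solution stays feasible when
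vertices are deleted.

\section{Algorithm}

Fix $r\ge3$, let $k:=r-2$, and compute an optimal solution $y$ of the
relaxation. The analysis uses only that $y$ is feasible.

\subsection{Rounding Algorithm}

Algorithm~\ref{algo} removes one cluster at a time. A vertex $v$ joins the
cluster $S_p$ of the pivot $p$ with probability
\[
q_{pv}:=\begin{cases}y_{pv}&pv\in E^+,\\[2pt]
\frac56\,y_{pv}&pv\in E^-.\end{cases}
\]
The factor $5/6$ is there for triangles with one $+$edge, whose ratio of cost
to LP value could otherwise approach $2$.

\begin{algorithm}[h]
\caption{Rounding a Sherali-Adams solution $y$ on a nonempty set $V$.}
\label{algo}
Draw $p$ from the uniform distribution on $V$\;
Sample $S^+\subseteq N_p$ by Lemma~\ref{lem:corr}\;
Put each $v$ with $pv\in E^-$ into $S^-$ with probability $\frac56y_{pv}$,
independently of all other choices\;
Output the cluster $S_p:=\{p\}\cup S^+\cup S^-$, and recurse on
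$V\setminus S_p$ if it is nonempty\;
\end{algorithm}

We would like two $+$neighbors $u,v$ of $p$ to join together with probability
exactly $y_{puv}$. The next lemma, proved in Section~\ref{sec:corr}, comes
close enough. Its usual form has $O(|N_p|^2/\sqrt k)$ on the right-hand side.

\begin{lemma}\label{lem:corr}
For every $p\in V$, a random set $S^+\subseteq N_p$ can be sampled in time
$n^{O(r)}$ so that $\Pr[v\in S^+]=y_{pv}$ for all $v\in N_p$, and
\[
\mathrm{err}_p:=\sum_{uv\subseteq N_p}\bigl|\Pr[u,v\in S^+]-y_{puv}\bigr|
\;\le\;\frac1{2\sqrt k}
\Bigl(\sum_{u\in N_p}x_{pu}\Bigr)\Bigl(\sum_{v\in N_p}y_{pv}\Bigr).
\]
\end{lemma}

\section{Analysis}

We show that the expected cost of Algorithm~\ref{algo} is at most $\alpha_r$
times the value of $y$.

\subsection{Setup and the Ideal Case}

Consider one iteration, and let $V$ be the set of remaining vertices. Removing
a cluster $S$ decides every edge with an endpoint in $S$. Let $\cost(S)$ be the
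number of these edges that are violated, and let $\lp(S)$ be the sum of their
values $\ell_{uv}$. Define
\[
\ALG:=\sum_{p\in V}\E[\cost(S_p)],\qquad
\LP:=\sum_{p\in V}\E[\lp(S_p)],\qquad
\ERR:=\sum_{p\in V}\mathrm{err}_p .
\]
Our goal is $\ALG\le\alpha_r\LP$.

Let $p,u,v$ be distinct. If $u$ and $v$ both join $S_p$ with probability $\pi$,
then the expected cost of $uv$, its expected contribution to $\lp(S_p)$, and
the covariance of the two joining events are
\begin{equation}\label{eq:defs}
\begin{aligned}
\cost_p(uv)&=\begin{cases}q_{pu}+q_{pv}-2\pi&uv\in E^+,\\
\pi&uv\in E^-,\end{cases}\\
\lp_p(uv)&=\ell_{uv}\,(q_{pu}+q_{pv}-\pi),\\
\cov_p(uv)&=\pi-q_{pu}q_{pv}.
\end{aligned}
\end{equation}
From now on, these three symbols denote the expressions~\eqref{eq:defs} at the
\emph{ideal} value
\[
\pi=\begin{cases}y_{puv}&\text{if }u,v\in N_p,\\
q_{pu}q_{pv}&\text{otherwise.}\end{cases}
\]
A hat marks the same expression at the true value $\pi=\Pr[u,v\in S_p]$. The
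two values of $\pi$ can differ only if $u,v\in N_p$, and their absolute
differences, over all $p$ and $uv$, add up to $\ERR$.

For a triangle $T=\{a,b,c\}$ of distinct vertices, let
$\cost[T]:=\cost_a(bc)+\cost_b(ac)+\cost_c(ab)$, and define $\lp[T]$ and
$\cov[T]$ in the same way. We have $\lp[T]\ge0$, since the ideal $\pi$ is at
most $\min(q_{pu},q_{pv})$. Section~\ref{sec:triangles} proves the following.

\begin{lemma}\label{lem:triangle}
Every triangle $T$ satisfies
$\cost[T]+\frac12\cov[T]\le\rho\cdot\lp[T]$, where $\rho\le\frac74$ is given by
the signs of its edges:
\[
\begin{array}{|c|c|c|c|c|}
\hline
\text{Signs}&{+}{+}{+}&{-}{-}{-}&{+}{-}{-}&{+}{+}{-}\\
\hline
\rho&3/2&1&5/3&7/4\\
\hline
\end{array}
\]
\end{lemma}

\subsection{Charging to the Variance}

The bad triangle of~\cite{CLN22} has two $+$edges with $y=\frac12$ and a
$-$edge with $y=0$. It has $\cost[T]=1$ and $\lp[T]=\frac12$, and it satisfies
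Lemma~\ref{lem:triangle} only because $\cov[T]=-\frac14$. We are allowed to add
the covariances because they are the cross terms of a variance.

\begin{lemma}\label{lem:charge}
$\ALG\le\frac74\LP+\frac{13}4\ERR$.
\end{lemma}

\begin{proof}
For each $p$,
\[
0\le\Var|S_p|=\sum_{u\ne p}q_{pu}(1-q_{pu})
+2\sum_{uv\not\ni p}\widehat{\cov}_p(uv).
\]
Add $\frac14\sum_p\Var|S_p|$ to $\ALG-\frac74\LP$, and separate the edges at
the pivot from the others:
\begin{align*}
\ALG-\tfrac74\LP\le{}&
\sum_p\sum_{u\ne p}\Bigl(\Pr[S_p\text{ violates }pu]
+\tfrac14q_{pu}(1-q_{pu})-\tfrac74\ell_{pu}\Bigr)\\
&+\sum_p\sum_{uv\not\ni p}\Bigl(\widehat{\cost}_p(uv)
+\tfrac12\widehat{\cov}_p(uv)-\tfrac74\widehat{\lp}_p(uv)\Bigr).
\end{align*}
The edge $pu$ is violated with probability $1-q_{pu}=\ell_{pu}$ if it is a
$+$edge, and $q_{pu}\le\ell_{pu}$ if it is a $-$edge. In both cases also
$q_{pu}(1-q_{pu})\le\ell_{pu}$. So the first sum is at most $0$.

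By~\eqref{eq:defs}, each term of the second sum is an affine function of $\pi$
with slope $\pm\frac32+\frac74\ell_{uv}$, which is at most $\frac{13}4$ in
absolute value. Removing the hats therefore changes the sum by at most
$\frac{13}4\ERR$. Without hats it equals
$\sum_T\bigl(\cost[T]+\frac12\cov[T]-\frac74\lp[T]\bigr)$, which is at most $0$
by Lemma~\ref{lem:triangle}.
\end{proof}

\subsection{Absorbing the Error of Correlated Rounding}

\begin{lemma}\label{lem:error}
$\ERR\le\LP/\sqrt k$.
\end{lemma}

\begin{proof}
An edge has two endpoints, so
$\lp(S)\ge\frac12\sum_{p\in S}\sum_{u\in N_p}x_{pu}$ for every set $S$. Also
$\Pr[p\in S_v]=y_{pv}$ whenever $v\in N_p$. Hence
\[
\LP=\sum_{v}\E[\lp(S_v)]
\ge\frac12\sum_p\Bigl(\sum_{v\in N_p}y_{pv}\Bigr)
\Bigl(\sum_{u\in N_p}x_{pu}\Bigr)\ge\sqrt k\cdot\ERR,
\]
where the last step is Lemma~\ref{lem:corr}.
\end{proof}

\subsection{Finishing the Proof}

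Lemmas~\ref{lem:charge} and~\ref{lem:error} give $\ALG\le\alpha_r\LP$. That is,
for a uniformly random pivot $p$,
\begin{equation}\label{eq:step}
\E\bigl[\cost(S_p)-\alpha_r\lp(S_p)\bigr]\le0 .
\end{equation}
This holds in each iteration, whichever vertices remain. Every edge is decided
exactly once. So the terms $\cost(S_p)$ of all iterations add up to the cost of
the output, and the terms $\lp(S_p)$ add up to the value of $y$. The expected
cost is therefore at most $\alpha_r$ times that value. This proves
Theorem~\ref{thm:main} with a randomized algorithm, and
Section~\ref{sec:derand} removes the randomness.

\section{Bounds for Triangles}\label{sec:triangles}

We prove Lemma~\ref{lem:triangle}. Fix $T=\{a,b,c\}$ and write
\[
s=y_{ab},\qquad t=y_{ac},\qquad z=y_{bc},\qquad w=y_{abc}.
\]
A prime denotes multiplication by $\frac56$, as in $s'=\frac56s$. Note that
$\cov[T]=0$ if $T$ has at most one $+$edge.

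\subsection{\texorpdfstring{${+}{+}{+}$}{+++} Triangles}

Let $g=y_{a|b|c}$, $m_a=y_{a|bc}$, $m_b=y_{b|ac}$, $m_c=y_{c|ab}$, and
$m=m_a+m_b+m_c$, so that $m+w+g=1$. Let $d_v=m-m_v$ for $v\in T$. Since
$s=w+m_c$, $t=w+m_b$, and $x_{bc}=d_a+g$,
\begin{gather*}
\cost_a(bc)=d_a,\qquad \lp_a(bc)=(d_a+g)(d_a+w),\\
\cov_a(bc)=w-(w+m_b)(w+m_c)\le w(1-w-d_a)=w(m_a+g),
\end{gather*}
and symmetrically for the pivots $b$ and $c$. We have $\sum_v d_v=2m$, and hence
$\sum_v d_v^2\ge\frac43m^2$. Writing $2m=2m(m+w+g)$, we get
\begin{align*}
\cost[T]+\tfrac12\cov[T]&\le2m^2+2m(w+g)+\tfrac12mw+\tfrac32wg,\\
\tfrac32\lp[T]&\ge2m^2+3m(w+g)+\tfrac92wg,
\end{align*}
and the second right-hand side is at least the first.

\subsection{\texorpdfstring{${-}{-}{-}$}{-{}-{}-} Triangles}

We have $\cost_a(bc)=s't'\le t\,(s'+z'-s'z')=\lp_b(ac)$. Adding the three cyclic
versions of this inequality gives $\cost[T]\le\lp[T]$.

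\subsection{\texorpdfstring{${+}{-}{-}$}{+-{}-} Triangles}

Let $bc$ be the $+$edge. Taking the pivots in the order $a,b,c$,
\begin{align*}
\cost[T]&=(s'+t'-2s't')+s'z+t'z\\
&\le(1-z)(s'+t')+\tfrac53z(s+t),\\
\lp[T]&=(1-z)(s'+t'-s't')+t\bigl(z+(1-z)s'\bigr)+s\bigl(z+(1-z)t'\bigr)\\
&\ge(1-z)(s'+t')+z(s+t),
\end{align*}
where the last step uses $ts'\ge s't'$. So $\cost[T]\le\frac53\lp[T]$.

\subsection{\texorpdfstring{${+}{+}{-}$}{++-} Triangles}

Let $bc$ be the $-$edge, and let $h=(s+t)/2$. The local distribution of $T$
gives $w\le z$ and $w\le h$. It also gives $1-2h+w\ge0$, as this is the
probability that $a$ is separated from both $b$ and $c$. We have
$\cov[T]=w-st$ and
\begin{align*}
\cost[T]&=w+(s+z'-2sz')+(t+z'-2tz')\\
&=w+2h+\tfrac53z(1-2h),\\
\lp[T]&=z(s+t-w)+(1-t)(s+z'-sz')+(1-s)(t+z'-tz')\\
&=z(2h-w)+2h-2st+\tfrac53z(1-2h+st).
\end{align*}
Therefore
\[
12\bigl(\tfrac74\lp[T]-\cost[T]-\tfrac12\cov[T]\bigr)
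=z\,(15+12h-21w+35st)+18(h-w)-36st .
\]
The coefficient of $z$ is at least $15-9w>0$, so replacing $z$ by $w$ does not
increase the right-hand side. The coefficient of $st$ is then $35w-36<0$, so
neither does replacing $st$ by $h^2\ge st$. The result is
\begin{multline*}
18h-36h^2-3w+12hw-21w^2+35h^2w\\
=18(h-w)(1-2h+w)+3w(h-w)+5w\,(7h^2-9h+3).
\end{multline*}
All three terms are nonnegative, the last because $9^2<4\cdot7\cdot3$. This
completes the proof of Lemma~\ref{lem:triangle}.\qed

\section{Details of Correlated Rounding}\label{sec:corr}

We prove Lemma~\ref{lem:corr}, using the variance potential of~\cite{BRS11}.
Fix $p$; all sums in this section range over $N_p$. For $v\in N_p$, let $X_v$
be the indicator that $v$ lies in the part of $p$. The local distributions give
consistent joint distributions to any $k+1=r-1$ of these variables, and no
expectation below involves more than that. We have $\E[X_v]=y_{pv}$ and
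$\E[X_uX_v]=y_{puv}$. For $A\subseteq N_p$ with $|A|\le k$, let
$X_A=(X_u)_{u\in A}$ and
\[
M_v^A:=\E[X_v\mid X_A],\qquad
\Phi(A):=\sum_v\Var M_v^A,\qquad
\Gamma:=\sum_v\Var X_v .
\]
Then $\Phi(\emptyset)=0$, and $\Phi(A)\le\Gamma$ by the law of total variance.

\paragraph{The sampler.}
Start from $A=\emptyset$, and add a vertex to $A$ as long as some vertex raises
$\Phi$ by more than $\Gamma/k$. This cannot happen $k$ times. So we stop at a set
$A$ with $|A|\le k-1$ and
\begin{equation}\label{eq:seed}
\Phi(A\cup\{u\})-\Phi(A)\le\Gamma/k\qquad\text{for all }u\in N_p.
\end{equation}
Sample $X_A$ from its distribution. Then put each $v\in N_p$ into $S^+$
independently with probability $M_v^A$. This takes time $n^{O(r)}$, and
$\Pr[v\in S^+]=\E[M_v^A]=y_{pv}$.

\paragraph{The error.}
Fix $u\ne v$, and let $D:=M_v^{A\cup\{u\}}-M_v^A$. By the tower property,
\[
e_{uv}:=y_{puv}-\Pr[u,v\in S^+]=\E[X_uX_v]-\E[M_u^AM_v^A]=\E[X_uD].
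\]
Since $\E[D\mid X_A]=0$, the variable $D$ has mean zero and is uncorrelated
with $M_v^A$. So Cauchy--Schwarz gives
\[
e_{uv}^2\le\Var X_u\cdot\Var D
=\Var X_u\cdot\bigl(\Var M_v^{A\cup\{u\}}-\Var M_v^A\bigr).
\]
The right-hand side is nonnegative for $v=u$ too. Summing over $v$,
applying~\eqref{eq:seed}, and summing over $u$, we get
$\sum_u\sum_{v\ne u}e_{uv}^2\le\Gamma^2/k$. This sum has at most $|N_p|^2$ terms,
so by Cauchy--Schwarz again,
\[
2\,\mathrm{err}_p=\sum_u\sum_{v\ne u}|e_{uv}|\le\frac{|N_p|\,\Gamma}{\sqrt k}.
\]
Finally, $\Var X_v=y_{pv}-y_{pv}^2$ and
$|N_p|\sum_vy_{pv}^2\ge(\sum_vy_{pv})^2$. Therefore
\[
|N_p|\,\Gamma\le|N_p|\sum_vy_{pv}-\Bigl(\sum_vy_{pv}\Bigr)^2
=\Bigl(\sum_ux_{pu}\Bigr)\Bigl(\sum_vy_{pv}\Bigr),
\]
which proves Lemma~\ref{lem:corr}.\qed

\section{Derandomization}\label{sec:derand}

We use conditional expectations, as in~\cite{CMSY15,CLN22}. The function
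$F(S):=\cost(S)-\alpha_r\lp(S)$ is a multilinear polynomial of degree at most
two in the indicator vector of $S$. The set $A$ of Section~\ref{sec:corr} is
found deterministically for each pivot. Once the pivot $p$ and the value of
$X_A$ are fixed, all vertices join $S_p$ independently. The conditional
expectation of $F(S_p)$ is then the value of the polynomial at the vector of
joining probabilities.

There are at most $n2^{k}$ choices of $p$ and $X_A$ with positive probability.
By~\eqref{eq:step}, one of them gives a value at most $0$, and we find it by
trying them all. The polynomial is affine in each coordinate, so we can move
the fractional coordinates to $0$ or $1$, one at a time, without increasing it.
This yields a set $S\ni p$ with $\cost(S)\le\alpha_r\lp(S)$. We output $S$ and
repeat on $V\setminus S$. There are at most $n$ iterations, and summing their
inequalities completes the proof of Theorem~\ref{thm:main}.\qed

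\end{document}
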